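# Label Noise SGD Provably Learns Analogies at Finite Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damian, Ma and Lee showed that the implicit regularizer of label noise SGD is the trace of the Hessian plus a correction that grows with the learning rate. We ask what this correction can learn by itself. Distance-based embeddings isolate it, because their Hessian has the same trace at every global minimizer. We prove that in these models the correction produces linear analogies. Suppose items are tuples of attributes, and the only training signal is that items differing in one attribute lie at distance one. From a wide random initialization, at any stable learning rate, large-batch label noise SGD writes each item, to any desired accuracy, as a sum of attribute vectors in mutually orthogonal subspaces. The small learning rate limit does not move at all. The proof shows that on wide quadratic models, for almost all labels, label noise SGD reaches a *global* minimum of its finite learning rate regularizer in $\tilde O(\epsilon^{-3})$ steps. We also show that it computes the Laplacian eigenmap of every distance-transitive graph with an induced 4-cycle.

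## 1 Introduction

An overparametrized model has many global minimizers, and the noise in stochastic gradient descent (SGD) helps decide which one is returned. Blanc et al. [1] found that label noise pushes the iterates toward minimizers of the loss $L$ with small $\operatorname{tr}\nabla^2L$. Damian, Ma and Lee [2] identified the regularizer at a finite learning rate $\eta$:
$$R=-\frac1{2\eta}\operatorname{tr}\log\Big(I-\frac\eta2\nabla^2L\Big)=\frac14\operatorname{tr}\nabla^2L+\frac\eta{16}\|\nabla^2L\|_F^2+\cdots .$$
They pointed out that the linear scaling rule misses every term after the first.

Later results on what label noise learns concern the first term. Li, Wang and Arora [3] proved that as $\eta\to0$ the iterates follow the gradient flow of the trace along the minimizers. This flow recovers sparse vectors [3], gives rank-one features in certain two-layer networks [4], and recovers low-rank matrices [5].

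This paper asks whether the remaining terms can learn anything on their own. Consider embedding items so that given pairs lie at given distances, as in multidimensional scaling. The trace is then constant on the minimizers, so the flow of [3] vanishes, and the learning rate correction is the entire regularizer. We show that it selects embeddings satisfying the parallelogram relations, such as king − man + woman = queen, that were observed in word vectors [6].

Most explanations of these relations derive them from co-occurrence statistics that the embedding is trained to fit [7, 8]. Korchinski et al. [8] also model words as tuples of attributes, and obtain analogies from the Kronecker structure of the target matrix. Jiang et al. [9] obtain linear representations from a softmax objective and the implicit bias of gradient descent. In our setting all labels are equal and the random initialization already nearly fits them. The analogies come only from the noise and the finite step size.

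Section 2 states the results and Section 3 derives them from four lemmas, which are proved in Appendix B. Section 4 treats missing items and Laplacian eigenmaps. Section 5 discusses the linear scaling rule and other biases.

## 2 Problem Setup and Main Result

### 2.1 Notation

Let $A_1,\dots,A_n$ be symmetric $m\times m$ matrices. For $U\in\mathbb R^{m\times D}$ with $D\ge m$, write $X=UU^T$ and
$$f_i(U)=\tfrac12\langle A_i,X\rangle,\qquad L(U)=\frac1{2n}\sum_i(f_i(U)-y_i)^2 .$$
Let $\Gamma=\{U:L(U)=0\}$. We call $U\in\Gamma$, or its Gram matrix $X$, an *interpolant*.

We study Algorithm 1 of [2]. Each step draws indices $i_1,\dots,i_B\in[n]$ and noise $\chi_1,\dots,\chi_B\in\{\pm\sigma\}$, uniformly and independently, and sets
$$U_{k+1}=U_k-\frac\eta B\sum_{j=1}^B\big(f_{i_j}(U_k)-y_{i_j}-\chi_j\big)A_{i_j}U_k. \tag{1}$$
We fix $\eta,\sigma>0$ and control $\lambda=\eta\sigma^2/B$ through the batch size.

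**Assumption 1 (Model).** The $A_i$ are linearly independent and have no common null vector.

Our main example is the **embedding model** of a connected graph with $N$ vertices and $n$ edges. Row $u_x$ of $U$ embeds the vertex $x$, and the edge $e=\{x,z\}$ has $f_e=\frac12\|u_x-u_z\|^2$. Thus $A_e=b_eb_e^T$, where $b_e$ is the signed incidence vector. The mean of the rows neither moves nor affects (1), so we remove it and identify $\mathbb R^m$ with $\mathbf 1^\perp$. Assumption 1 then holds. *Unit lengths* means that $y_e=\frac12$ for all $e$. Unit lengths are interpolated by the regular simplex $X=\frac12I$.

The constants $c,C$ and the notation $O(\cdot)$ may depend on the data, on $\eta$ and $\sigma$, and on the reference point in Assumption 2 below. They never depend on $B$, $D$, the number of steps, the accuracy or the failure probability. A tilde also hides logarithmic factors.

### 2.2 The Regularizer as a Function of the Gram Matrix

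On $\Gamma$, the Hessian has the same nonzero eigenvalues as the $n\times n$ kernel
$$K_{ij}(X)=\tfrac1n\langle\nabla f_i,\nabla f_j\rangle=\tfrac1n\operatorname{tr}(A_iXA_j).$$
By Assumption 1, $K\succ0$ whenever $X\succ0$. We call $X$ *stable* if $\eta\|K(X)\|_2<2$. On $\Gamma$ we have $R(U)=\rho(X)$, where
$$\rho(X)=\operatorname{tr}h(K(X)),\qquad h(x)=-\frac1{2\eta}\log\Big(1-\frac{\eta x}2\Big)=\sum_{j\ge1}\frac{\eta^{j-1}x^j}{2^{j+1}j}, \tag{2}$$
and $\rho=\infty$ at unstable points.

Since $K$ is linear in $X$, minimizing $\rho$ over interpolants is a convex determinant maximization problem [10]. Its sublevel sets are compact, because $\rho\ge\frac1{4n}\langle\sum_iA_i^2,X\rangle$. We write $R^*$ for its value and call its solutions *flattest*. As $\operatorname{tr}h$ is strictly convex, all flattest interpolants have the same kernel $K^*$.

In the embedding model, $nK_{ee}=4y_e$ on $\Gamma$, so **the trace is constant**. (This fact is familiar for stiffness matrices in rigidity theory [11].) Disjoint edges have $K_{ee'}=0$. Adjacent edges $e=\{v,x\}$ and $e'=\{v,z\}$ have
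$$nK_{ee'}=\langle u_x-u_v,\;u_z-u_v\rangle ,$$
and we call this number a *corner*.

For example, embed a 4-cycle with unit lengths and all four corners equal to $\omega$. Then $nK$ has eigenvalues $2,2,2\pm2\omega$. The trace cannot distinguish the folded cycle ($\omega=1$), the tetrahedron ($\omega=\frac12$) and the square ($\omega=0$). At every $\eta>0$, $R$ prefers the square.

### 2.3 Additive Embeddings

Let $\mathcal G_1,\dots,\mathcal G_r$ be connected graphs. The vertices of their *product* are the tuples $x=(x_1,\dots,x_r)$. An edge changes one attribute $x_\alpha$ along an edge of $\mathcal G_\alpha$. Labels are *product labels* if they depend only on that edge of $\mathcal G_\alpha$.

**Definition 1.** An embedding is *$\gamma$-additive* if there are vectors $v_0$ and $v_\alpha(s)$ such that, for all $x,s,s'$ and all $\alpha\ne\beta$,
$$\Big\|u_x-v_0-\sum_\alpha v_\alpha(x_\alpha)\Big\|\le\gamma,\qquad |\langle v_\alpha(s),v_\beta(s')\rangle|\le\gamma .$$

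When $\gamma=0$, changing one attribute adds a vector that is independent of the other attributes, so every analogy holds exactly. The algorithm never sees the attributes. It sees only the labelled edges.

### 2.4 Main Result

**Theorem 1.** Consider a product of complete graphs with unit lengths. Let $\kappa$ be its degree, let $\ell=(\kappa+1)/n$, and fix any $\eta\in(0,2/\ell)$. Let $\gamma,\zeta\in(0,1)$, and initialize $u_x\sim N(0,I_D/(2D))$ independently, with $D\ge C\log(2/\zeta)$. There are $\lambda=\tilde\Theta(\gamma^8)$ and $T=\tilde\Theta(\gamma^{-12})$ such that, with probability at least $1-\zeta$, the iterate $U_T$ is $\gamma$-additive and
$$\Big|\,\|u_x-u_z\|^2-\#\{\alpha:x_\alpha\ne z_\alpha\}\Big|\le\gamma\qquad\text{for all pairs }x,z .$$

The initialization is close to the regular simplex, where all pairs are equidistant and the sharpness is $\ell$. So the theorem covers every learning rate that is stable there. Without label noise, the simplex is a fixed point of SGD.

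Theorem 1 follows from two more general results. The first needs two further assumptions.

**Assumption 2 (Initialization).** $X_\circ$ is a stable, positive definite interpolant.

**Assumption 3 (Regularity or Symmetry).** One of the following holds.

- **(a)** $K\succ0$ at every interpolant.
- **(b)** The model is an embedding model with unit lengths, $X_\circ=\frac12I$, and any two vertices are swapped by some automorphism of the graph.

By Sard's theorem, (a) holds for almost every $y\in\mathbb R^n$.

**Theorem 2.** Let Assumptions 1–3 hold and let $K^*\succ0$, which is automatic under 3(a). Suppose $\|X_0-X_\circ\|\le c$, $\epsilon\le c$ and $\zeta\in(0,1)$. Suppose also that
$$\lambda\log^3(T/\zeta)\le c\epsilon^2,\qquad T\ge C/(\lambda\epsilon).$$
Then with probability at least $1-\zeta$, $U_T$ is within $\epsilon$ of an interpolant with $R\le R^*+\epsilon$. In particular, $\tilde O(\epsilon^{-3})$ steps suffice.

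**Theorem 3.** Consider any product graph, with product labels $\bar y$ that have a stable, positive definite interpolant. Every flattest interpolant of $\bar y$ is $0$-additive. More generally, let $\|y-\bar y\|\le c$ and $\epsilon\le1$. Then every interpolant of $y$ with $R\le R^*(y)+\epsilon$ is $\gamma$-additive, where
$$\gamma=C\,(\epsilon+\|y-\bar y\|)^{1/4}$$
and $c,C$ depend only on the graph, $\bar y$ and $\eta$.

Together, Theorems 2 and 3 cover arbitrary factors and every stable full-rank starting interpolant, for almost every small perturbation of the product labels.

## 3 Proof Sketch

We couple SGD to the gradient flow of $R$ on $\Gamma$, show that this flow solves the convex problem, and then identify the solution.

We may assume $D=m$ and $U_0=X_0^{1/2}$. Indeed, $U_0=X_0^{1/2}O$ for some $O$ with $OO^T=I$, and (1) multiplies $U_k$ on the left by a matrix that depends only on $X_k$ and the noise.

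### 3.1 Local Coupling

The set $\Gamma_\eta=\{U\in\Gamma:0\prec K\prec\frac2\eta I\}$ is an analytic manifold. Let $\Phi_t$ be the flow of $-\nabla_\Gamma R$ on it, and let $\pi$ be the nearest-point projection onto $\Gamma$.

**Lemma 1.** Let $\mathcal C\subset\Gamma_\eta$ be compact, and suppose $\Phi_t$ is defined on $\mathcal C$ for $t\le\tau$. There are $c,C$, depending also on $\mathcal C$ and $\tau$, with the following property. Let $p\in\mathcal C$ and $s=\|U_0-p\|$, and set
$$\iota\ge\max\{1,2\log(1/\lambda)\},\qquad \mathscr X=\sqrt{\lambda\iota},\qquad\mathscr D=\sqrt{\lambda\iota^3}.$$
If $s+\mathscr D\le c$, then with probability at least $1-C\lambda^{-1}e^{-\iota}$, for all $k\le\tau/(\eta\lambda)$,
$$\|\pi(U_k)-\Phi_{\eta\lambda k}(p)\|\le C(s+\mathscr D),\qquad \|U_k-\pi(U_k)\|\le C\big((1-c)^ks+\mathscr X\big).$$

As in [1, 2], the drift comes from the covariance of an Ornstein–Uhlenbeck process normal to $\Gamma$.

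**Comparison with [2] and [3].**

- The main theorem of [2] finds an approximate stationary point at some iterate. Here stationary points need not be optimal, so we must follow the trajectory. Theorem 2 gives global optimality at the last iterate.
- Each coupling in [2] lasts about $\lambda^{-1/2}$ steps and tolerates vanishing eigenvalues. Lemma 1 needs $K\succ0$, but lasts about $\lambda^{-1}$ steps.
- The limit in [3] takes $\eta\to0$ and retains only the trace.

### 3.2 Global Convergence

The normal space of $\Gamma_\eta$ is spanned by the $A_iU$, so the flow is
$$\dot U=-S(X)U,\qquad S(X)=2\nabla\rho(X)-\sum_i\mu_i(X)A_i .$$
The multipliers solve $(nK\mu)_j=2\operatorname{tr}(A_jX\nabla\rho(X))$. Hence $S$ is analytic wherever $0\prec K\prec\frac2\eta I$. For any other interpolant $X'$, convexity gives
$$\langle S(X),X-X'\rangle=2\langle\nabla\rho(X),X-X'\rangle\ge2\big(\rho(X)-\rho(X')\big). \tag{3}$$
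Write $\mathcal E=R-R^*$ and $U_\circ=X_\circ^{1/2}$.

**Lemma 2.** Under Assumptions 1–3, $\Phi_t(U_\circ)$ exists for all $t\ge0$, and $\mathcal E(\Phi_t(U_\circ))\to0$.

Under 3(a), a non-optimal limit would have an expanding direction, which a full-rank trajectory cannot avoid. This idea was used for the trace in [3, 5]. Under 3(b), all matrices along the flow commute, and an entropy serves as a potential, as in [12].

**Lemma 3.** Suppose $K^*\succ0$. There are $\epsilon_0,c_1>0$ with $c_1\epsilon_0\le\frac12$ such that $\mathcal S=\{p\in\Gamma:\mathcal E(p)\le\epsilon_0\}$ is a compact subset of $\Gamma_\eta$, and the following holds. If $p\in\mathcal S$, $t\in[1,2]$, and $p'\in\Gamma$ is within $c$ of $\Phi_t(p)$, then
$$\mathcal E(p')\le\mathcal E(p)-c_1\mathcal E(p)^2+C\|p'-\Phi_t(p)\|^2 .$$

*Proof of Theorem 2.* Take $\iota=2\log(T/\zeta)$ and $\epsilon\le\epsilon_0$. By Lemma 2, there is $\tau\ge1$ with $\mathcal E(\Phi_\tau(U_\circ))\le\epsilon_0/2$. Apply Lemma 1 with $\mathcal C=\{U_\circ\}$. After $\lfloor\tau/(\eta\lambda)\rfloor$ steps, the iterate is within $O(\mathscr X)$ of its projection, which lies in $\mathcal S$.

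Split the remaining steps into windows of length between $1/(\eta\lambda)$ and $2/(\eta\lambda)$. In each window, apply Lemma 1 with $\mathcal C=\mathcal S$ and with $p$ the current projection. The distance to $\Gamma$ does not accumulate, since $(1-c)^k\le\mathscr X$ at the end of a window. Let $\mathcal E_j$ be the gap at the projection after $j$ windows. By Lemma 3 and the condition on $\lambda$,
$$\mathcal E_{j+1}\le\mathcal E_j-c_1\mathcal E_j^2+O(\mathscr D^2)\le\mathcal E_j-c_1\mathcal E_j^2+c_1\epsilon^2/2 .$$
While $\mathcal E_j>\epsilon$, each window increases $1/\mathcal E_j$ by at least $c_1/2$. Once $\mathcal E_j\le\epsilon$ it stays so, because $x-c_1x^2$ is increasing on $[0,\epsilon_0]$. Thus every window starts in $\mathcal S$, and $O(1/\epsilon)$ windows suffice. The final distance to $\Gamma$ is $O(\mathscr X)\le\epsilon$, and the total failure probability is $O(Te^{-\iota})\le\zeta$. ∎

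### 3.3 The Flattest Embedding

The edges of a product graph split into *fibers*, which are the copies of $\mathcal G_\alpha$ obtained by fixing the other attributes. Let $K_F$ be the diagonal block of $K$ on the fiber $F$, and let $K_\times$ be $K$ with these blocks set to zero. The nonzero entries of $nK_\times$ are *mixed* corners, between edges that change different attributes. We use a quantitative form of Fischer's determinant inequality.

**Lemma 4.** For any partition into blocks and any $0\preceq K\prec\frac2\eta I$,
$$\operatorname{tr}h(K)\ge\sum_F\operatorname{tr}h(K_F)+\frac\eta{16}\|K_\times\|_{\mathrm{Frob}}^2 .$$

So the learning rate penalizes mixed corners. Small corners force parallelograms through Euler's quadrilateral identity:
$$\|u_1-u_2+u_3-u_4\|^2=\sum_{j\bmod4}\langle u_{j-1}-u_j,\;u_{j+1}-u_j\rangle . \tag{4}$$
To check (4), put $d_j=u_{j+1}-u_j$. Since $\sum_jd_j=0$, both sides equal $-\langle d_1+d_3,d_2+d_4\rangle$.

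*Proof of Theorem 3.* The block $K_F$ depends only on the embedding of $F$. Let $R_F(y)$ be the infimum of $\operatorname{tr}h(K_F)$ over embeddings of $F$ that fit its labels.

Under $\bar y$, all fibers of one attribute have the same labels. Choose one embedding of each factor, place these in orthogonal subspaces, and add them. The result interpolates $\bar y$ and has $K_\times=0$. Together with Lemma 4, this gives
$$R^*(\bar y)=\sum_FR_F(\bar y).$$

The functions $R^*$ and $R_F$ are convex in $y$, being partial minima of convex functions. They are finite near $\bar y$, because a stable positive definite interpolant can be perturbed to fit any nearby labels. Hence they are Lipschitz near $\bar y$. Lemma 4 now gives
$$\frac\eta{16}\|K_\times\|_{\mathrm{Frob}}^2\le R^*(y)+\epsilon-\sum_FR_F(y)=O(\delta^4),\qquad\delta=(\epsilon+\|y-\bar y\|)^{1/4}. \tag{5}$$
So every mixed corner is $O(\delta^2)$.

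By (4), opposite sides of any 4-cycle that alternates between two attributes differ, as vectors, by $O(\delta)$. Any two copies of a factor edge are joined by a chain of such cycles, so they also differ by $O(\delta)$. Edges from different factors have copies that share a vertex, so their inner product is $O(\delta)$.

Fix a vertex $o$, and let $o[\alpha,s]$ be $o$ with attribute $\alpha$ set to $s$. Put $v_0=u_o$ and $v_\alpha(s)=u_{o[\alpha,s]}-u_o$. Summing edge vectors along paths from $o$ gives both bounds in Definition 1 with $\gamma=O(\delta)$. ∎

*Proof of Theorem 1.* Transposing $x_\alpha$ and $z_\alpha$ in every factor swaps $x$ and $z$, so Assumption 3(b) holds. At the simplex all corners equal $\frac12$. There $nK$ is nonnegative with row sums $2+\frac12(2\kappa-2)$, so $\|K\|_2=\ell$ and Assumption 2 holds.

By (5), $K^*$ is block diagonal. Each block is the kernel of a regular simplex, so $K^*\succ0$. Gaussian concentration gives $\|X_0-\frac12I\|\le c$ with probability at least $1-\zeta/2$.

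Apply Theorem 2 with $\epsilon=c\gamma^4$ and failure probability $\zeta/2$, and then apply Theorem 3. The vectors built in its proof satisfy $\|v_\alpha(s)-v_\alpha(s')\|=1$ for $s\ne s'$. Expanding $\|u_x-u_z\|^2$ gives the bound on distances. ∎

## 4 Extensions

### 4.1 Missing Items

A vocabulary need not contain every combination of attributes.

**Proposition 1.** Take any connected induced subgraph of a product of complete graphs, with unit lengths and $R^*<\infty$. An interpolant is flattest if and only if all its mixed corners vanish. In that case, every 4-cycle that alternates between two attributes is embedded as a square.

*Proof.* The fibers are cliques, so all interpolants have the same blocks $K_F$. Concatenating one-hot codes of the attributes and dividing by $\sqrt2$ gives an interpolating Gram matrix with $K_\times=0$. The claims follow from Lemma 4 and (4). ∎

### 4.2 Laplacian Eigenmaps

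A graph is *distance-transitive* if its automorphisms act transitively on the ordered pairs at each distance. Let $\mathcal L=\sum_eA_e$ be the Laplacian, $\vartheta$ its smallest positive eigenvalue, and $E$ the projector onto that eigenspace. The Laplacian eigenmap [13] onto this space, suitably scaled, has Gram matrix
$$X^*=\frac{n}{\vartheta\operatorname{rank}E}\,E .$$

**Theorem 4.** Consider a connected distance-transitive graph of degree $\kappa$ with an induced 4-cycle. Use unit lengths, and let $0<\eta<2n/(\kappa+1)$. Then $X^*$ is flattest, and every flattest $X$ has range inside that of $E$.

Moreover, for all $\gamma,\zeta>0$ there is $t$ with the following property. From the initialization of Theorem 1, with $B$ and $D$ large enough, $\|X_T-X^*\|\le\gamma$ at $T=\lfloor t/(\eta\lambda)\rfloor$ with probability at least $1-\zeta$.

*Proof.* We have $\langle\mathcal L,X^*\rangle=n$, so $X^*$ interpolates by edge-transitivity. Every interpolant satisfies
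$$n\mathbf 1^TK\mathbf 1=\langle\mathcal L^2,X\rangle\ge\vartheta\langle\mathcal L,X\rangle=\vartheta n, \tag{6}$$
with equality exactly when the range of $X$ lies in that of $E$.

Consider an interpolant that is invariant under automorphisms. Its corners inside triangles equal $\frac12$, and all its other corners share one value $\omega$. Applying (4) to the induced 4-cycle gives $\omega\ge0$. So $K$ has nonnegative entries, and by the series (2), $\rho$ is nondecreasing in $\omega$.

The left side of (6) is strictly increasing in $\omega$, so $X^*$ has the least $\omega$ among invariant interpolants. By convexity, averaging over automorphisms does not increase $\rho$. Hence $X^*$ is flattest. Every flattest interpolant has the same kernel, and so attains equality in (6).

The graph satisfies Assumption 3(b), and the simplex is stable as in the proof of Theorem 1. By Lemma 2 and its proof, every limit point of the Gram matrix along the flow is invariant and flattest. On a distance-transitive graph, every invariant matrix is a polynomial in $\mathcal L$ [14]. So the only limit point is $X^*$. Choose $t$ at which the flow is within $\gamma/2$ of $X^*$, and apply Lemma 1. ∎

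For example, let the items be the $k$-subsets of $q$ words, with $2\le k\le q-2$, and join subsets that differ by one substitution. This Johnson graph is not a product. The range of $E$ is spanned by the centered indicators of the words [14]. So SGD learns to embed each subset as a sum of word vectors.

### 4.3 Quadratic Networks

For $A_i=x_ix_i^T$, the model is a two-layer network with quadratic activations, as used in phase retrieval. Its Hessian trace on $\Gamma$ is the constant $\frac2n\sum_iy_i\|x_i\|^2$, so the flow of [3] vanishes here too. Under Assumptions 1 and 2, Theorem 2 identifies the implicit bias for almost all labels. Among interpolants, SGD maximizes $\det(I-\frac\eta2K)$, where $K_{ij}=\frac1n\langle x_i,x_j\rangle\,x_i^TXx_j$.

## 5 Discussion

### 5.1 The Linear Scaling Rule

Two runs with the same $\sigma$, the same $\lambda$ and the same $t=\eta\lambda T$ process the same number of samples. The linear scaling rule treats them as equivalent. In our models, one can learn every analogy while the other barely moves.

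**Proposition 2.** Let $A_i=b_ib_i^T$ for all $i$, let Assumptions 1–3 hold, and let $\eta\le1/\operatorname{tr}K(X_\circ)$. As $\lambda\to0$ and $X_0\to X_\circ$, the iterate $X_{\lfloor t/(\eta\lambda)\rfloor}$ converges in probability to a matrix within $C\eta t$ of $X_\circ$. Here $C$ does not depend on $\eta$ or $t$.

*Proof.* Since $\operatorname{tr}K$ is constant on $\Gamma$, the set $\Gamma$ is compact and $\eta\|K\|_2\le1$ on it. By (2), $\nabla_\Gamma R=\nabla_\Gamma(R-\frac14\operatorname{tr}K)$ has norm at most $C\eta$. Apply Lemmas 1 and 2. ∎

### 5.2 Relation to Other Biases

A bias toward small norm gives the opposite of Theorem 1. On the $r$-dimensional hypercube, $n=\langle\mathcal L,X\rangle\le2r\operatorname{tr}X$, with equality only on the parity eigenvector. The minimum norm interpolant therefore collapses all items onto two points.

The effect of $R$ is closer to maximum variance unfolding, whose link to the Laplacian is explained in [15]. Determinant inequalities also underlie the orthogonal decoders of variational autoencoders [16] and the objective of independent mechanism analysis [17]. In those methods the preference is written into the loss. Here it comes from the optimizer.

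## A Limitations

The rates are polynomial in the accuracy, but we do not show that the constants are polynomial in the number of items. The embedding dimension must be at least $N-1$. The convergence in Theorem 4 has no rate, and we report no experiments.

As in [2], $\lambda$ must be small, so batches drawn with replacement may exceed $n$. The same proofs apply to full-batch gradient descent with label noise of variance $n\lambda/\eta$.

Exact product labels can admit folded interpolants at which $K$ is singular. For such labels we prove convergence only from near the symmetric initialization. Removing Assumption 3 is close to a conjecture about Physarum dynamics for semidefinite programs [18].

## B Missing Proofs

We use two theorems of Łojasiewicz [19] about an analytic function $F$ on an analytic Riemannian manifold. First, each point $p$ has a neighborhood on which $\|\nabla F\|\ge c|F-F(p)|^a$, for some $c>0$ and $a\in(0,1)$. Second, a gradient trajectory that stays in a compact set converges to a critical point.

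### Proof of Lemma 1

View $U$ as a vector. Let $g_i=\nabla f_i$ and $H_i=\nabla^2f_i$, so that $H_i$ is constant. Let $J$ be the Jacobian of $f$, so that $K=JJ^T/n$. Let $P$ be the projector onto the tangent space of $\Gamma_\eta$. For $p\in\Gamma_\eta$ and an $n\times n$ matrix $Z$, define
$$Q_p[Z]=P(p)\sum_{i,j}Z_{ij}H_ig_j(p).$$
Differentiating (2) gives $dR=\frac12\operatorname{tr}[(2I-\eta K)^{-1}dK]$, and therefore
$$\nabla_\Gamma R(p)=\tfrac1nQ_p[(2I-\eta K)^{-1}]. \tag{7}$$

**Coordinates.** Let $\mathcal N\subset\Gamma_\eta$ be a compact neighborhood of $\{\Phi_t(p):p\in\mathcal C,\ t\le\tau\}$. By the tubular neighborhood theorem, points near $\mathcal N$ have smooth coordinates $(q,\xi)$, defined by $U=q+J(q)^T\xi$ and $q=\pi(U)$. On $\Gamma_\eta$, the derivative of $\pi$ is $P$. Let $(p_k,\xi_k)$ be the coordinates of $U_k$, and let $J_k,K_k,Q_k$ denote values at $p_k$.

**Noise.** The update is $U_{k+1}=U_k+J(U_k)^T\nu_k$, where
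$$\nu_k=-\eta\Lambda_k\big(f(U_k)-y\big)+w_k,\qquad w_k=\frac\eta B\sum_j\chi_je_{i_j},$$
and $\Lambda_k$ is the diagonal matrix of batch frequencies. The vector $w_k$ is symmetric and independent of the past, with covariance $\frac{\eta\lambda}nI$.

Call a step *good* if $\|w_k\|$ and $\|\Lambda_k-I/n\|$ are at most $C_0\mathscr X$. For a suitable $C_0$, Hoeffding's inequality shows that a step is good with probability at least $1-4ne^{-\iota}$.

Let $\bar w_k=w_k\mathbf 1\{\|w_k\|\le C_0\mathscr X\}$, which has mean zero. Since $\|w_k\|\le\eta\sigma$ and $e^{-\iota}\le\lambda^2$, its covariance is $\frac{\eta\lambda}nI+O(\lambda^2)$. We stop all processes once a step is not good or $p_k$ leaves $\mathcal N$.

**One good step.** Put $\delta_k=\|\xi_k\|+\mathscr X$. Since $f(U_k)-y=nK_k\xi_k+O(\|\xi_k\|^2)$,
$$\nu_k=-\eta K_k\xi_k+\bar w_k+O(\delta_k^2).$$
Because $f$ is quadratic,
$$U_{k+1}=\big[p_k+J_k^T(\xi_k+\nu_k)\big]+\sum_{i,j}\nu_{k,i}\,\xi_{k,j}\,H_ig_j(p_k).$$
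The point in brackets has coordinates $(p_k,\xi_k+\nu_k)$, and the derivative of $\pi$ there is $P(p_k)+O(\delta_k)$. Hence
$$\xi_{k+1}=(I-\eta K_k)\xi_k+\bar w_k+O(\delta_k^2), \tag{8}$$
$$p_{k+1}=p_k-\eta Q_k[K_k\xi_k\xi_k^T]+Q_k[\bar w_k\xi_k^T]+O(\delta_k^3). \tag{9}$$
On $\mathcal N$, $\|I-\eta K\|_2$ is bounded away from $1$. For small $s+\mathscr X$, induction in (8) therefore gives
$$\delta_k\le C\big((1-c)^ks+\mathscr X\big). \tag{10}$$

**Averaging.** We add a corrector, following the Poisson equation method of stochastic approximation [20]. Define
$$\mathcal T_k[Z]=(I-\eta K_k)Z(I-\eta K_k),\qquad\Sigma_k=\tfrac\lambda nK_k^{-1}(2I-\eta K_k)^{-1},\qquad Z_k=\xi_k\xi_k^T-\Sigma_k .$$
Then $\Sigma_k=\mathcal T_k[\Sigma_k]+\frac{\eta\lambda}nI$. By (9), $p_{k+1}-p_k=O(\delta_k^2)$, so (8) gives
$$Z_{k+1}=\mathcal T_k[Z_k]+W_k+O(\delta_k^3),$$
where
$$W_k=(I-\eta K_k)\xi_k\bar w_k^T+\bar w_k\xi_k^T(I-\eta K_k)+\bar w_k\bar w_k^T-\mathbb E[\bar w_k\bar w_k^T].$$
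The linear map $F_k[Z]=\eta Q_k\big[K_k(\mathrm{Id}-\mathcal T_k)^{-1}[Z]\big]$ depends smoothly on $p_k$. Therefore
$$F_{k+1}[Z_{k+1}]-F_k[Z_k]=-\eta Q_k[K_kZ_k]+F_k[W_k]+O(\delta_k^3).$$
Subtract this from (9) and use (7). The corrected point $z_k=p_k-F_k[Z_k]$ satisfies
$$z_{k+1}=z_k-\eta\lambda\nabla_\Gamma R(p_k)+M_k+O(\delta_k^3),\qquad M_k=Q_k[\bar w_k\xi_k^T]-F_k[W_k].$$

**Summing the errors.** The stopped $M_k$ are martingale differences of size $O(\mathscr X\delta_k)$. There are $O(1/\lambda)$ steps. By (10) and the maximal form of Azuma's inequality, with probability $1-Ce^{-\iota}$ all their partial sums are
$$O\big(\mathscr X\sqrt\iota\,(s+\sqrt\iota)\big)=O(\mathscr D).$$
Also by (10), both $\sum_k\delta_k^3$ and $F_k[Z_k]$ are $O(s+\mathscr D)$. Since $\|p_0-p\|\le2s$,
$$p_k=p-\eta\lambda\sum_{j<k}\nabla_\Gamma R(p_j)+O(s+\mathscr D).$$
The points $\Phi_{\eta\lambda k}(p)$ satisfy the same relation with error $O(\lambda)$, and $\nabla_\Gamma R$ is Lipschitz on $\mathcal N$. The discrete Gronwall inequality gives the first bound of the lemma, and (10) gives the second. For small $s+\mathscr D$, the first bound prevents $p_k$ from leaving $\mathcal N$. A union bound over the steps finishes the proof. ∎

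### Proof of Lemma 2

In both cases $R$ decreases along the flow, so the trajectory stays in a compact sublevel set.

**Case (a).** This sublevel set lies in $\Gamma_\eta$. So the flow exists for all time and converges to a critical point $U_\infty$. Hence $S(t)\to S_\infty$, with $S_\infty U_\infty=0$. Because $U_\circ$ is invertible, $U(t)$ is a fundamental matrix of $\dot v=-S(t)v$. Every solution of this equation is therefore bounded.

Suppose $S_\infty$ has negative eigenvalues, and choose $\beta>0$ so that they are all at most $-\beta$. Let $\Pi$ project onto the span of their eigenvectors, and let
$$q(v)=\|\Pi v\|^2-\|(I-\Pi)v\|^2 .$$
Choose $t_0$ such that $\|S(t)-S_\infty\|_2\le\beta/4$ for $t\ge t_0$. Whenever $t\ge t_0$ and $q>0$, we have $\|v\|^2\le2\|\Pi v\|^2$, and so
$$\dot q\ge2\beta\|\Pi v\|^2-\tfrac\beta2\|v\|^2\ge\beta\|\Pi v\|^2\ge\beta q .$$
A solution with $q(v(t_0))>0$ is then unbounded, which is a contradiction. So $S_\infty\succeq0$. By (3), every interpolant $X'$ satisfies
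$$2\big(\rho(X_\infty)-\rho(X')\big)\le-\langle S_\infty,X'\rangle\le0 .$$

**Case (b).** The $N\times N$ matrices that commute with all automorphisms form an algebra. Each of them is symmetric, because any two vertices can be swapped. An algebra of symmetric matrices is commutative.

The equation $\dot X=-SX-XS$ is equivariant under automorphisms, and $X_\circ$ is invariant. By uniqueness, $X(t)$ and $S(t)$ stay in this algebra. Thus $X(t)=X_\circ\exp(-2\int_0^tS)$ on $\mathbf 1^\perp$. For any stable interpolant $X'$, (3) gives
$$\frac d{dt}\big(\operatorname{tr}X-\langle X',\log X\rangle\big)=-2\langle S,X-X'\rangle\le-4\big(\rho(X)-\rho(X')\big).$$

First take $X'=X_\circ=\frac12I$. This shows that $-\log\det X$ grows at most linearly. Since $X$ is bounded, it stays uniformly positive definite on bounded time intervals. So the flow exists for all time.

Next take $X'$ flattest. The potential is bounded below because $X$ is bounded, so $\int_0^\infty\mathcal E\,dt<\infty$. As $\mathcal E$ is nonincreasing, it tends to $0$. ∎

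### Proof of Lemma 3

The flattest interpolants form a compact subset of $\Gamma_\eta$, and the sets $\mathcal S$ shrink to it as $\epsilon_0\to0$. Cover it by finitely many Łojasiewicz neighborhoods. For small $\epsilon_0\le1$, we get $\mathcal S\subset\Gamma_\eta$ and $\|\nabla_\Gamma R\|\ge c\,\mathcal E$ on $\mathcal S$. The flow preserves $\mathcal S$.

Let $g=\|\nabla_\Gamma R(p)\|$. The vector field is smooth on $\mathcal S$, so by Gronwall's inequality its norm along the flow stays in $[g/C,Cg]$ up to time $2$. Hence $\mathcal E(\Phi_t(p))\le\mathcal E(p)-cg^2$ for $t\in[1,2]$.

Let $e=\|p'-\Phi_t(p)\|$. Expanding the smooth function $R\circ\pi$ at $\Phi_t(p)$ gives
$$\mathcal E(p')\le\mathcal E(p)-cg^2+Cge+Ce^2\le\mathcal E(p)-\tfrac c2g^2+C'e^2 .$$
Now use $g\ge c\,\mathcal E(p)$, and decrease $c_1$ until $c_1\epsilon_0\le\frac12$. ∎

### Proof of Lemma 4

By (2), $h(x)-\eta x^2/16$ is convex on $[0,2/\eta)$. So
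$$\Psi(K)=\operatorname{tr}h(K)-\frac\eta{16}\|K\|_{\mathrm{Frob}}^2$$
is convex and invariant under orthogonal conjugation. The matrix $K-K_\times$ is the average of $\Lambda K\Lambda$ over all diagonal sign matrices $\Lambda$ that are constant on each block. Therefore $\Psi(K)\ge\Psi(K-K_\times)$. Since
$$\|K\|_{\mathrm{Frob}}^2=\|K-K_\times\|_{\mathrm{Frob}}^2+\|K_\times\|_{\mathrm{Frob}}^2,$$
this is the claim. ∎
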